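\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,latexsym}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\St}{\mathfrak S}
\newcommand{\EE}{\mathcal E}
\newcommand{\MM}{\mathcal M}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Weighted log-Sobolev inequality, Entanglement of Formation and entanglement cost near a pure state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal constant in the Lipschitz lower semicontinuity bound $\,E_F(\rho)-E_F(\sigma)\leq \frac12C_\rho\|\rho-\sigma\|_1\,$ for the Entanglement of Formation (EoF), where $\rho$ is any pure state and $\sigma$ is any state of a finite or infinite-dimensional bipartite system. Holevo and Shirokov obtained such a bound when the Schmidt spectrum of $\rho$ is uniform.

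Our first result is that $C_\rho$ is finite if and only if $\rho_A$ has finite entropy and finite varentropy $V$. For an entangled $\rho$ we then have $\,C_\rho=\kappa+V/\kappa$, where $\,\kappa=\max\{K,\sqrt V\}\,$ and $K$ is the optimal constant in a classical weighted log-Sobolev inequality on a complete graph. We prove that $\,S(\rho_A)<K\leq S(\rho_A)+2-\ln2$, and we find $K$ in closed form when all the nonzero Schmidt coefficients other than the largest one are equal.

Our second result is that the same bound, with the same optimal constant, holds for the regularized EoF (the entanglement cost) and in the presence of arbitrary auxiliary systems. More generally, the EoF and its regularization have the same infimum over every trace-norm ball and every fidelity ball centered at a pure state. This extends a recent result of Fang from maximally entangled states to all pure states.
\end{abstract}

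\tableofcontents

\section{Introduction}

In this article we use a weighted log-Sobolev inequality (introduced in Section 2) to find how fast the Entanglement of Formation and the entanglement cost can decrease when a pure bipartite state is perturbed.

Let $S(\rho)=\Tr\eta(\rho)$, where $\eta(x)=-x\ln x$, be the von Neumann entropy. The Entanglement of Formation (EoF) of a state $\sigma$ of a bipartite system $AB$ is
\begin{equation}\label{EF}
E_F(\sigma)=\inf_{\int\varrho\,\mu(d\varrho)=\sigma}\int S(\varrho_A)\,\mu(d\varrho),
\end{equation}
where $\mu$ runs over Borel probability measures on the set of pure states \cite{Bennett,EM}. We denote its regularization by
\begin{equation}\label{EC}
E_C(\sigma)=\lim_{n\to\infty}\frac1nE_F(\sigma^{\otimes n}).
\end{equation}
This is the entanglement cost of $\sigma$ in finite dimensions \cite{HHT} and, more generally, when a marginal of $\sigma$ has finite entropy \cite{YKHL}. Only the definition (\ref{EC}) is used below.

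For a given state $\rho$ we look for the least constant $C$ such that
\begin{equation}\label{one}
E_F(\rho)-E_F(\sigma)\leq C\,\frac{\|\rho-\sigma\|_1}{2}\qquad\textrm{for all states }\sigma.
\end{equation}
Holevo and Shirokov \cite{HS1} showed that a finite $C$ exists exactly when the EoF has a supporting affine functional at $\rho$,\footnote{That is, a functional $\sigma\mapsto\Tr\Lambda\sigma$ with a bounded Hermitian $\Lambda$ which nowhere exceeds $E_F$ and equals $E_F$ at $\rho$.} and that this fails for some mixed states of two qubits. In \cite{HS2} they considered pure states whose Schmidt spectrum (the positive spectrum of $\rho_A$) is uniform on $d\geq2$ points. For these states they proved that
\begin{equation}\label{HS}
E_F(\rho)-E_F(\sigma)\leq K_d(1-\Tr\rho\sigma)\leq K_d\,\frac{\|\rho-\sigma\|_1}{2},
\end{equation}
where $K_d=\frac{d}{d-2}\ln(d-1)$ for $d>2$ and $K_2=2$ is the log-Sobolev constant of the complete graph \cite{DSC}. They left two questions open. Does a supporting functional exist at every pure state? Is $K_d$ optimal in the trace-norm form of (\ref{HS})?

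The uniform case is governed by the formula for the EoF of isotropic states \cite{TV,FL}, from which one can read off both (\ref{HS}) and a positive answer to the second question. Fang \cite{Fang} has recently proved that this formula also gives the entanglement cost. In finite dimensions his theorem yields (\ref{HS}) for $E_C$, also in the presence of auxiliary systems.

Less is known for other Schmidt spectra. Song and Zong \cite{SZ} described all two-qubit states at which a supporting functional exists, and the pure states are among them. For two qubits the EoF is also known to be strongly superadditive, so that $E_C=E_F$ (see \cite{DSY} and the references in \cite{Fang}). In higher dimensions, lower bounds for the EoF in terms of the overlap with a pure state can be expressed by a Legendre transform \cite{GRW,EBA}, and an explicit bound involving the largest Schmidt coefficient is given in \cite{ZYCYO}.

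The main result of this article (Proposition \ref{main}) solves problem (\ref{one}) for all pure states. Let $p=(p_i)$ be the Schmidt spectrum of an entangled pure state $\rho$, and let $V(p)$ be the varentropy of $p$, i.e. the variance of $-\ln p_i$. A finite constant exists if and only if $\sum_ip_i\ln^2p_i<+\infty$, and the least constant is
\begin{equation}\label{C}
C_\rho=
\begin{cases}
K(p)+\dfrac{V(p)}{K(p)}, & V(p)\leq K(p)^2,\\[3mm]
2\sqrt{V(p)}, & V(p)\geq K(p)^2.
\end{cases}
\end{equation}
Here $K(p)$ is a weighted log-Sobolev constant, which equals $K_d$ for uniform $p$. So the answer to the first question is positive for every state of finite Schmidt rank, and negative for some states of infinite Schmidt rank and finite entanglement. For a general $p$ the number $K(p)$ is defined by a classical variational problem. Section 3.1 gives explicit upper and lower bounds for it, which coincide when $p_2=\dots=p_d$. They show that $K(p)$ exceeds $S(\rho_A)$ by at most $2-\ln2$, however small the Schmidt coefficients are.

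In Section 3.3 we prove that (\ref{C}) is also the optimal constant for $E_C$, and that the bound survives the addition of auxiliary systems. The link between the two results is that the optimal supporting functional has the form $\sigma\mapsto\langle u|\sigma|u\rangle-t$. We show that every lower bound of this form for the EoF is a lower bound for $E_C$. The proof builds on the Taylor expansion for block matrices by which Fang \cite{Fang} treated maximally entangled vectors $u$.

\section{Preliminaries}

All Hilbert spaces are separable, and $\St(\HH)$ is the set of states on $\HH$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity. For a vector $\phi$ of a composite system, $\phi_A$ denotes the marginal of $|\phi\rangle\langle\phi|$ on $A$.

The entropy is extended to positive trace-class operators by $S(\rho)=\Tr\eta(\rho)-\eta(\Tr\rho)$. This extension is nonnegative and homogeneous, and concavity gives $S(\rho)+S(\sigma)\leq S(\rho+\sigma)$. For a Hilbert--Schmidt operator $X$ put
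\[
\EE(X)=S(XX^*)=S(X^*X).
\]
If $X$ is the coefficient matrix of a vector $\phi\in\HH_{AB}$, then $\EE(X)=S(\phi_A)$. Suppose that $X$ is split into finitely many blocks $X_{ij}$, with block rows $X_i$. Since $X^*X=\sum_iX_i^*X_i$ and $X_iX_i^*=\sum_jX_{ij}X_{ij}^*$, we have
\begin{equation}\label{blocks}
\sum_{i,j}\EE(X_{ij})\leq\EE(X).
\end{equation}

The function $E_F$ is convex and lower semicontinuous \cite{EM}, so it satisfies Jensen's inequality for probability measures on $\St(\HH_{AB})$. It is subadditive, so $E_C\leq E_F$. On pure states $E_C=E_F$.

We need three standard facts \cite{Bhatia}. The first is von Neumann's inequality $\|XY\|_1\leq\sum_is_i(X)s_i(Y)$, where the singular values are arranged in nonincreasing order. The second is the operator monotonicity of the logarithm. The third is the operator Jensen inequality $J^*(\ln M)J\leq\ln(J^*MJ)$ for a positive definite matrix $M$ and an isometry $J$.\smallskip

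For a probability distribution $p$ and a bounded sequence $f\geq0$ let
\[
\Ent_p(f^2)=\sum_ip_if_i^2\ln f_i^2+\eta\Bigl(\sum_ip_if_i^2\Bigr).
\]
The log-Sobolev inequality on two points \cite[Theorems A.1 and A.2]{DSC} states that for $0<\theta<1$ and $f_1,f_2\geq0$
\begin{equation}\label{two}
\Ent_{(\theta,1-\theta)}(f^2)\leq\gamma(\theta)\,\theta(1-\theta)(f_1-f_2)^2,\qquad
\gamma(\theta)=\frac{\ln(1-\theta)-\ln\theta}{1-2\theta},
\end{equation}
where $\gamma(1/2)=2$, and that the constant $\gamma(\theta)$ is optimal. Note that $\gamma\geq2$ and $\gamma(1/d)=K_d$.\smallskip

From now on $p=(p_i)_{i=1}^d$, $2\leq d\leq\infty$, is a probability distribution with positive entries $p_1\geq p_2\geq\dots$ Put
\[
a_i=\sqrt{p_i},\quad \ell_i=-\ln p_i,\quad H(p)=\sum_ip_i\ell_i,\quad V(p)=\sum_ip_i(\ell_i-H(p))^2.
\]
We set $V(p)=+\infty$ if $H(p)=+\infty$. Thus $V(p)$ is finite if and only if $\sum_ip_i\ell_i^2$ is finite.

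Assume that $H(p)<+\infty$. With a number $t\geq0$ we associate
\begin{equation}\label{not}
k_i=t+\ell_i,\qquad v_i=k_ia_i,\qquad\kappa=t+H(p).
\end{equation}
Then
\begin{equation}\label{mom}
\sum_iv_ia_i=\kappa,\qquad\sum_iv_i^2=\kappa^2+V(p).
\end{equation}
We call $t$ \emph{admissible} for $p$ if
\begin{equation}\label{adm}
\Bigl(\sum_{i=1}^d(t-\ln p_i)\sqrt{p_iq_i}\Bigr)^2\leq\bigl(t+H(p)\bigr)\bigl(t+H(q)\bigr)
\end{equation}
for every probability distribution $q=(q_i)_{i=1}^d$. In this case (\ref{adm}) also holds when $q$ has more than $d$ outcomes. Indeed, if $q'$ is the normalized restriction of $q$ to the first $d$ outcomes and $s>0$ is their total mass, then $s(t+H(q'))\leq t+H(q)$.

If $q_i=p_if_i^2$ with a bounded $f\geq0$, then $t+H(q)=\sum_ip_ik_if_i^2-\Ent_p(f^2)$. So (\ref{adm}) becomes the \emph{weighted log-Sobolev inequality}
\begin{equation}\label{wls}
\Ent_p(f^2)\leq\min_{c\in\mathbb R}\sum_ip_ik_i(f_i-c)^2=\frac1{2\kappa}\sum_{i,j}p_ik_i\,p_jk_j\,(f_i-f_j)^2 .
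\end{equation}
Both sides are homogeneous of degree two, so the normalization of $f$ plays no role.

The set of admissible numbers is closed. If it contains $t$, then it contains $t+s$ for all $s>0$, because $\sum_i\sqrt{p_iq_i}\leq1$ and $\sqrt{xy}+s\leq\sqrt{(x+s)(y+s)}$. Proposition \ref{ls} shows that it is not empty. Hence it is a half-line $[t(p),+\infty)$, and we define the \emph{weighted log-Sobolev constant}
\[
K(p)=H(p)+t(p).
\]
For uniform $p$ the right side of (\ref{wls}) is $\kappa$ times the variance of $f$, so $K(p)=K_d$.

\section{Main results}

\subsection{The weighted log-Sobolev constant and a semicontinuity bound for the von Neumann entropy}

Put
\[
\tau_0=\frac{a_2\ell_2-a_1\ell_1}{a_1-a_2}\quad\textrm{if }p_1>p_2,\qquad\tau_0=2-\ell_1\quad\textrm{if }p_1=p_2.
\]
For $\ell\geq\ell_1$ let $\tau(\ell)$ be the unique solution $t>-\ell_1$ of the equation
\begin{equation}\label{tau}
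\frac{1-p_1}{t+\ell_1}+\frac{p_1}{t+\ell}=\frac1{\gamma(p_1)},
\end{equation}
which reduces to a quadratic one. The function $\tau$ is decreasing. It is also positive, because (\ref{two}) with $f=(1,0)$ gives $\ell_1\leq(1-p_1)\gamma(p_1)$.

\begin{proposition}\label{ls}
Let $H(p)<+\infty$ and $\,\bar\ell=(1-p_1)^{-1}\sum_{i\geq2}p_i\ell_i$. Then
\begin{equation}\label{ls+}
0<\max\{\tau_0,\tau(\bar\ell)\}\leq t(p)\leq\max\{\tau_0,\tau(\ell_2)\}\leq2-\ln2.
\end{equation}
In particular, $\,t(p)=\max\{\tau_0,\tau(\ell_2)\}\,$ if $\,p_2=\dots=p_d$. The value $2-\ln2$ is attained at $p=(\frac12,\frac12)$.
\end{proposition}

Since $\tau_0\leq2-\ell_1$ and $\tau(\ell_2)\leq\tau(\ell_1)=\gamma(p_1)-\ell_1$, we also have $t(p)\leq\gamma(p_1)+\ln p_1$. This bound tends to zero with $p_1$.

The following corollary reduces to Proposition 1 in \cite{HS2} when $p$ is uniform. A different continuity bound for the entropy in terms of the varentropy is given in \cite{BM}.

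\begin{corollary}\label{ent}
Let $\rho\in\St(\HH)$ be a mixed state with positive spectrum $p$ such that $V(p)<+\infty$. Then
\begin{equation}\label{ent+}
S(\rho)-S(\sigma)\leq2\sqrt{V(p)\bigl(1-F(\rho,\sigma)\bigr)}+K(p)\bigl(1-F(\rho,\sigma)\bigr)
\end{equation}
for any $\sigma\in\St(\HH)$. If $p$ is not uniform, the factor $2$ cannot be decreased, whatever constant is put in place of $K(p)$.
\end{corollary}

\emph{Proof of Proposition \ref{ls}.} We use the notation (\ref{not}) and begin with two observations. First, for $k,k'>0$
\begin{equation}\label{harm}
\min_c\bigl[p_1k(f_1-c)^2+(1-p_1)k'(h-c)^2\bigr]=p_1(1-p_1)\Bigl[\frac{1-p_1}{k}+\frac{p_1}{k'}\Bigr]^{-1}(f_1-h)^2.
\end{equation}
Second, the function $a\mapsto(t-\ln a^2)a$ is concave. At $a_i$ its value is $v_i$ and its derivative is $k_i-2$. The condition $t\geq\tau_0$ means that $v_1\geq v_2$ if $p_1>p_2$, and that $k_2\geq2$ if $p_1=p_2$. By concavity,
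\begin{equation}\label{order}
t\geq\tau_0\quad\Longrightarrow\quad k_2\geq2\quad\textrm{and}\quad v_1\geq v_2\geq v_3\geq\dots
\end{equation}

\emph{The lower bound.} Let $t$ be admissible. Apply (\ref{wls}) to $f=(f_1,h,h,\dots)$. Its right side is (\ref{harm}) with $k=k_1$ and $k'=t+\bar\ell$. So the optimality of $\gamma(p_1)$ in (\ref{two}) gives $t\geq\tau(\bar\ell)$.

If $p_1>p_2$, let $q$ be obtained from $p$ by exchanging $p_1$ and $p_2$. Then (\ref{adm}) gives $\kappa-(v_1-v_2)(a_1-a_2)\leq\kappa$, i.e. $t\geq\tau_0$. If $p_1=p_2$, then (\ref{wls}) for $f=(1+\varepsilon,1-\varepsilon,1,1,\dots)$ gives $4p_1\varepsilon^2+o(\varepsilon^2)\leq2p_1k_1\varepsilon^2$. Again $t\geq\tau_0$.\smallskip

\emph{The upper bound.} Let $t=\max\{\tau_0,\tau(\ell_2)\}$, and assume first that $d<\infty$. For a nonzero $f\geq0$ the minimum in (\ref{wls}) is attained at a positive $c$. So we fix $c>0$ and show that
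\[
J(q)=\sum_ip_i\bigl[k_i(f_i-c)^2+\eta(f_i^2)\bigr],\qquad f_i=\sqrt{q_i/p_i},
\]
is nonnegative on the probability simplex. Expanding the square gives
\[
J(q)=t+\kappa c^2+\sum_ij_i(q_i),\qquad j_i(s)=\eta(s)-2cv_i\sqrt s.
\]
Let $q$ be a minimizer. By (\ref{order}) and the rearrangement inequality we may assume that $q_1\geq q_2\geq\dots$ All the $q_i$ are positive, since $j_i(s)/s\to-\infty$ as $s\to0$. Hence, for $i\geq2$,
\begin{equation}\label{opt}
j_i'(q_i)=j_1'(q_1),\qquad j_1''(q_1)+j_i''(q_i)\geq0.
\end{equation}
Here $j_i'(s)=-\ln s-1-cv_i/\sqrt s$, and $j_i''(s)<0$ exactly when $\sqrt s>cv_i/2$.

Suppose that $j_i''(q_i)<0$ for some $i\geq2$. Then $j_i'$ strictly decreases on $[q_i,+\infty)$, so
\[
j_1'(q_1)\leq j_i'(q_1)\leq j_i'(q_i).
\]
By (\ref{opt}) both inequalities are equalities. This forces $v_1=v_i$ and $q_1=q_i$, which contradicts the second relation in (\ref{opt}). Thus
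\begin{equation}\label{branch}
f_i\leq ck_i/2\qquad\textrm{for all }i\geq2.
\end{equation}

We now improve (\ref{branch}) to $f_i\leq s_*$, where $s_*=ck_2/2$. The function $\chi_i(s)=k_i(1-c/s)-\ln s^2$ strictly increases on $(0,ck_i/2]$ and has its global maximum at $ck_i/2$. The number $\chi_i(f_i)=j_i'(q_i)+t+1$ does not depend on $i$. By (\ref{order}) we have $s_*\geq c$, and $k_i\geq k_2$ for $i\geq2$. So $f_i>s_*$, together with (\ref{branch}), would give the contradiction
\[
\chi_i(f_i)>\chi_i(s_*)\geq\chi_2(s_*)\geq\chi_2(f_2).
\]

The function $y\mapsto k_2(\sqrt y-c)^2+\eta(y)$ is convex on $[0,s_*^2]$. Define $h\geq0$ by $(1-p_1)h^2=\sum_{i\geq2}p_if_i^2$. Replacing $k_i$ by $k_2$ for $i\geq2$ and using Jensen's inequality, we obtain
\[
J(q)\geq p_1k_1(f_1-c)^2+(1-p_1)k_2(h-c)^2-\Ent_{(p_1,1-p_1)}\bigl((f_1^2,h^2)\bigr).
\]
Since $t\geq\tau(\ell_2)$, the right side is nonnegative by (\ref{harm}) and (\ref{two}). So $t$ is admissible.

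Now let $d=\infty$. Apply the finite case to the normalized truncations of $p$ and $q$ to $n$ outcomes. Their entropies tend to $H(p)$ and $H(q)$, and $\max\{\tau_0,\tau(\ell_2)\}$ is a continuous function of $(p_1,p_2)$. Hence (\ref{adm}) follows from Fatou's lemma.\smallskip

\emph{The bound $2-\ln2$.} The number $\tau_0$ is the mean value of $2+2\ln a$ over $[a_2,a_1]$. Therefore
\begin{equation}\label{t0}
\tau_0\leq2+2\ln\frac{a_1+a_2}2\leq2+\ln\frac{p_1+p_2}2\leq2-\ln2.
\end{equation}
If $p_1\leq1/2$, put $y=1-2p_1$. Then
\[
\gamma(p_1)=2+\sum_{n\geq1}\frac{2y^{2n}}{2n+1}\leq2+\sum_{n\geq1}\frac{y^n}n=2-\ln2+\ell_1,
\]
so $\tau(\ell_2)\leq\tau(\ell_1)\leq2-\ln2$, with equality for $p=(\frac12,\frac12)$.

If $p_1>1/2$, then $\ell_2\geq-\ln(1-p_1)>\ell_1$. As $\tau$ decreases, it suffices to consider $p=(p_1,1-p_1)$. For this distribution and $t=\tau_0$ we have
\begin{equation}\label{k12}
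k_1=\frac{a_2(\ell_2-\ell_1)}{a_1-a_2},\qquad k_2=\frac{a_1(\ell_2-\ell_1)}{a_1-a_2},\qquad
\frac{p_2}{k_1}+\frac{p_1}{k_2}=\frac{p_1-p_2}{\ell_2-\ell_1}=\frac1{\gamma(p_1)}.
\end{equation}
So $\tau(\ell_2)=\tau_0$, and (\ref{t0}) applies. $\Box$\medskip

\emph{Proof of Corollary \ref{ent}.} Take $t=t(p)$, so that $\kappa=K(p)$. Let $q$ be the nonincreasing spectrum of $\sigma$ and $x_i=\sqrt{q_i}$. We extend all sequences by zeros. Then $v=\kappa a+\xi$, where $\xi_i=(\ell_i-H(p))a_i$, $\langle\xi,a\rangle=0$ and $\|\xi\|^2=V(p)$.

Put $F'=\langle a,x\rangle^2$. Then $|\langle\xi,x\rangle|\leq\sqrt{V(p)(1-F')}$, and (\ref{adm}) gives
\[
t+S(\sigma)\geq\kappa^{-1}\langle v,x\rangle^2\geq\kappa F'-2\sqrt{V(p)(1-F')}.
\]
Since $t=\kappa-S(\rho)$, and $F'\geq F(\rho,\sigma)$ by von Neumann's inequality, this proves (\ref{ent+}).

If $p$ is not uniform, let $y\neq0$ be a truncation of $\xi$ to finitely many entries. Take $x=(a-\varepsilon y)/\|a-\varepsilon y\|$ with small $\varepsilon>0$, and let $\sigma$ have the eigenvalues $x_i^2$ in the eigenbasis of $\rho$. Then
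\[
S(\rho)-S(\sigma)=2\varepsilon\|y\|^2+o(\varepsilon),\qquad1-F(\rho,\sigma)\leq\varepsilon^2\|y\|^2.
\]
The last claim follows, because $\|y\|$ can be made arbitrarily close to $\sqrt{V(p)}$. $\Box$

\subsection{Optimal Lipschitz semicontinuity bound for the EoF}

At a product state, (\ref{one}) holds with $C=0$. All the other pure states are covered by our main result.

\begin{proposition}\label{main}
Let $\rho=|\psi\rangle\langle\psi|$ be an entangled pure state of a finite or infinite-dimensional system $AB$ with the Schmidt decomposition
\begin{equation}\label{smr}
\psi=\sum_{i=1}^d\sqrt{p_i}\,|ii\rangle,\qquad2\leq d\leq\infty.
\end{equation}

\noindent{\rm A)} Let $V(p)<+\infty$. Put
\[
\kappa_\rho=\max\bigl\{K(p),\sqrt{V(p)}\bigr\},\qquad t_\rho=\kappa_\rho-H(p),\qquad C_\rho=\kappa_\rho+\frac{V(p)}{\kappa_\rho}.
\]
Then
\begin{equation}\label{main+}
E_F(\rho)-E_F(\sigma)\leq C_\rho\,\frac{\|\rho-\sigma\|_1}2
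\end{equation}
for any $\sigma\in\St(\HH_{AB})$, and $C_\rho$ is the least constant with this property. A supporting functional for the EoF at $\rho$ is
\begin{equation}\label{sf}
\sigma\mapsto\langle u_\rho|\sigma|u_\rho\rangle-t_\rho,\qquad
u_\rho=\frac1{\sqrt{\kappa_\rho}}\sum_{i=1}^d(t_\rho-\ln p_i)\sqrt{p_i}\,|ii\rangle.
\end{equation}

\noindent{\rm B)} Let $V(p)=+\infty$. Then (\ref{one}) fails for every finite $C$, and the EoF has no supporting functional at $\rho$.
\end{proposition}

\begin{remark}\label{main-r}
The entropy and the varentropy determine $C_\rho$ up to a universal additive constant. Indeed, the function $\kappa\mapsto\kappa+V/\kappa$ has slope between $0$ and $1$ for $\kappa\geq\sqrt V$. So, with $M=\max\{H(p),\sqrt{V(p)}\}$,
\[
0\leq C_\rho-\Bigl(M+\frac{V(p)}M\Bigr)\leq t(p)\leq\min\{2-\ln2,\ \gamma(p_1)+\ln p_1\}.
\]
Proposition \ref{ls} gives $C_\rho$ in closed form whenever $p_2=\dots=p_d$. For uniform $p$ we get $C_\rho=K_d$, and (\ref{sf}) is the functional found in \cite{HS2}. For Schmidt rank two, (\ref{k12}) gives $v_1=v_2$ at $t=t(p)$, and hence
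\[
C_\rho=2\sqrt{p_1p_2}\;\frac{\ln p_1-\ln p_2}{p_1-p_2}.
\]
For any spectrum with $\sqrt{V(p)}\geq H(p)+2-\ln2$ we have $C_\rho=2\sqrt{V(p)}$. An example is $p=(1-\varepsilon,\varepsilon/n,\dots,\varepsilon/n)$ with $0<\varepsilon<1/2$ and large $n$. Part B applies to some states of finite entanglement, e.g. to $p_i$ proportional to $1/(i\ln^3(i+1))$.
\end{remark}

The first inequality in (\ref{HS}) has the following extension.

\begin{corollary}\label{main-c}
Let $\rho$ be the pure state defined by (\ref{smr}) and $V(p)<+\infty$. Then
\begin{equation}\label{main-c+}
E_F(\rho)-E_F(\sigma)\leq2\sqrt{V(p)(1-\Tr\rho\sigma)}+K(p)(1-\Tr\rho\sigma)
\end{equation}
for any $\sigma\in\St(\HH_{AB})$. If $p$ is not uniform, the factor $2$ cannot be decreased, whatever constant is put in place of $K(p)$.
\end{corollary}

\emph{Proof of Proposition \ref{main}.} Let $V(p)<+\infty$, and use the notation (\ref{not}) with the admissible number $t=t_\rho$. By (\ref{mom}),
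\begin{equation}\label{u}
\langle u_\rho|\rho|u_\rho\rangle-t_\rho=H(p)=E_F(\rho),\qquad\|u_\rho\|^2=C_\rho.
\end{equation}
Let $\phi\in\HH_{AB}$ be a unit vector, and let $q$ be the nonincreasing spectrum of $\phi_A$. The sequence $(v_i)$ is nonincreasing by (\ref{ls+}) and (\ref{order}). So von Neumann's inequality and (\ref{adm}) give
\[
|\langle u_\rho|\phi\rangle|^2\leq\kappa_\rho^{-1}\Bigl(\sum_iv_i\sqrt{q_i}\Bigr)^2\leq t_\rho+S(\phi_A).
\]
Integrating over the measures in (\ref{EF}), we see that (\ref{sf}) is a supporting functional. Therefore
\[
E_F(\rho)-E_F(\sigma)\leq\langle u_\rho|\rho-\sigma|u_\rho\rangle\leq\|u_\rho\|^2\,\frac{\|\rho-\sigma\|_1}2,
\]
which is (\ref{main+}).\smallskip

Conversely, suppose that (\ref{one}) holds with a finite $C$, with no assumption on $V(p)$. Taking a product state $\sigma$ shows that $C>0$ and $H(p)<+\infty$. Lemma \ref{rank} below, with $s=H(p)$, gives a vector $u$ and a number $t\geq0$ such that
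\[
\|u\|^2\leq C,\qquad\langle u|\psi\rangle=\sqrt\kappa,\quad\textrm{where }\kappa=t+H(p),
\]
and
\begin{equation}\label{wit}
S(\phi_A)+t\|\phi\|^2-|\langle u|\phi\rangle|^2\geq0\qquad\forall\phi\in\HH_{AB}.
\end{equation}
The left side of (\ref{wit}) vanishes at $\phi=\psi$. Along the line $\phi=\psi+\varepsilon|ii\rangle$, $\varepsilon\in\mathbb R$, it is differentiable at $\varepsilon=0$ with the derivative $2a_i\ell_i+2ta_i-2\sqrt\kappa\,\mathrm{Re}\langle u|ii\rangle$. This derivative must be zero. In the notation (\ref{not}) for the present $t$, this means that
\[
\mathrm{Re}\langle u|ii\rangle=v_i/\sqrt\kappa\qquad\textrm{for all }i.
\]
Bessel's inequality and (\ref{mom}) now give $C\geq\kappa+V(p)/\kappa$. In particular, $V(p)$ is finite.

Next, (\ref{wit}) with $\phi=\sum_i\sqrt{q_i}\,|ii\rangle$ implies (\ref{adm}). So $t$ is admissible, i.e. $\kappa\geq K(p)$. Thus
\[
C\geq\min_{\kappa\geq K(p)}\Bigl(\kappa+\frac{V(p)}\kappa\Bigr)=C_\rho.
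\]
This completes the proof of A and proves the first claim of B. The second claim follows, since a supporting functional $\Tr\Lambda\sigma$ gives (\ref{one}) with $C=2\|\Lambda\|$. $\Box$\medskip

\emph{Proof of Corollary \ref{main-c}.} For a pure state $\sigma$, apply Corollary \ref{ent} to $\rho_A$ and $\sigma_A$ and use the inequality $F(\rho_A,\sigma_A)\geq\Tr\rho\sigma$. The right side of (\ref{main-c+}) is a concave function of $\Tr\rho\sigma$, so the general case follows from (\ref{EF}). For the last claim take the vectors $\sum_ix_i|ii\rangle$, with $x$ as at the end of the proof of Corollary \ref{ent}. $\Box$\medskip

It remains to prove the lemma used above. Its first step is a version of the duality in \cite[Theorem 1]{HS1} (see also \cite{MY}). Its second step uses the purity of $\rho$ to pass to an operator of rank at most one.

\begin{lemma}\label{rank}
Let $\rho=|\psi\rangle\langle\psi|$ be a pure state of $AB$. Let $s\in\mathbb R$ and $C\geq0$ be such that $E_F(\sigma)\geq s-\frac C2\|\rho-\sigma\|_1$ for all states $\sigma$. Then there exist $u\in\HH_{AB}$ and $t\geq0$ such that $\|u\|^2\leq C$, $\,\langle u|\psi\rangle=\sqrt{s+t}\,$ and
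\[
\langle u|\sigma|u\rangle-t\leq E_F(\sigma)\qquad\forall\sigma\in\St(\HH_{AB}).
\]
\end{lemma}

\emph{Proof.} On the real Banach space of Hermitian trace-class operators consider the function
\[
\Phi(Y)=\inf_{\sigma\in\St(\HH_{AB})}\Bigl\{E_F(\sigma)+\frac C2\|Y-\sigma\|_1\Bigr\}.
\]
It is finite, convex and Lipschitz with constant $C/2$. Also, $\Phi(\rho)\geq s$ and $\Phi\leq E_F$ on states. By the Hahn--Banach theorem it has a subgradient at $\rho$, which is a Hermitian operator $\Lambda$ with $\|\Lambda\|\leq C/2$.

Put $G=\Lambda+\frac C2I$ and $t=\Tr G\rho-s$. Then $0\leq G\leq CI$ and
\[
E_F(\sigma)\geq s+\Tr G(\sigma-\rho)=\Tr G\sigma-t.
\]
Taking a product state $\sigma$ shows that $t\geq0$. Let $u=G\psi/\sqrt{\langle\psi|G|\psi\rangle}$, or $u=0$ if $G\psi=0$. Then $\langle u|\psi\rangle=\sqrt{s+t}$. The Cauchy--Schwarz inequality gives $|u\rangle\langle u|\leq G$, which implies the other two claims. $\Box$

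\subsection{Improved version of Proposition \ref{main}: entanglement cost and auxiliary systems}

Let $A'$ and $B'$ be auxiliary systems of arbitrary dimensions. The entanglement of a state of $AA'BB'$ is always taken between $AA'$ and $BB'$.

\begin{proposition}\label{strong}
Let $E$ be either $E_F$ or $E_C$, and let $\omega$ be any state of $AA'BB'$.\smallskip

\noindent{\rm A)} Let $u\in\HH_{AB}$ and $t\geq0$ be such that $|\langle u|\phi\rangle|^2-t\leq S(\phi_A)$ for all unit vectors $\phi\in\HH_{AB}$. Let $P$ be the projector onto $\,\supp u_A\otimes\supp u_B$. Then
\begin{equation}\label{strong+}
E(\omega)\geq\langle u|\omega_{AB}|u\rangle-t\Tr P\omega_{AB}+E(\omega_{A'B'}).
\end{equation}

\noindent{\rm B)} Let $\rho$ be the pure state defined by (\ref{smr}) and $V(p)<+\infty$. Let $P_\rho^\bot$ be the projector onto the orthogonal complement of $\,\supp\rho_A\otimes\supp\rho_B$. Then
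\begin{equation}\label{strong++}
E(\rho)+E(\omega_{A'B'})\leq E(\omega)+C_\rho\,\frac{\|\rho-\omega_{AB}\|_1}2-t_\rho\Tr P_\rho^\bot\omega_{AB}.
\end{equation}
The constant $C_\rho$ is optimal already for trivial $A'$ and $B'$:
\begin{equation}\label{sup}
\sup_{\sigma\neq\rho}\frac{E(\rho)-E(\sigma)}{\frac12\|\rho-\sigma\|_1}=C_\rho.
\end{equation}
If instead $V(p)=+\infty$, then no finite constant works for either choice of $E$.
\end{proposition}

\begin{remark}
For uniform $p$, $E=E_F$ and trivial $A'$, $B'$, inequality (\ref{strong++}) is the improved trace-norm bound of \cite[Section 3.3]{HS2}. For a maximally entangled $u$ of full Schmidt rank in finite dimensions, (\ref{strong+}) follows from \cite[Theorem 2.1]{Fang}.
\end{remark}

Part A also transfers nonlinear semicontinuity bounds from $E_F$ to $E_C$.

\begin{corollary}\label{balls}
Let $\rho$ be any pure state of $AB$, and let $\delta(\sigma)$ be either $\frac12\|\rho-\sigma\|_1$ or $1-F(\rho,\sigma)$. Then for every $\varepsilon\geq0$
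\[
\inf_{\delta(\sigma)\leq\varepsilon}E_C(\sigma)=\inf_{\delta(\sigma)\leq\varepsilon}E_F(\sigma).
\]
In particular, Corollary \ref{main-c} holds with $E_C$ in place of $E_F$.
\end{corollary}

\emph{Proof of Proposition \ref{strong}.} A) Let $u=\sum_{i=1}^{d}u_i|ii\rangle$, $u_i>0$, be the Schmidt decomposition of $u$. Complete the Schmidt vectors to bases of $\HH_A$ and $\HH_B$, and fix bases of $\HH_{A'}$ and $\HH_{B'}$.

Assume first that $\omega=|\phi\rangle\langle\phi|$, where $\phi$ has finitely many nonzero coefficients in these bases. After padding with zeros, the coefficient matrix of $\phi$ is an $n\times n$ block matrix $X$ with $m\times m$ blocks. Here $X_{ij}$ is the coefficient matrix of the vector $\langle ij|\phi\rangle\in\HH_{A'B'}$. Put
\begin{equation}\label{Delta}
\Delta(X)=\EE(X)-\sum_{i,j}\EE(X_{ij}).
\end{equation}
The vectors $\langle ij|\phi\rangle$ form a pure-state decomposition of $\omega_{A'B'}$. Hence
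\begin{equation}\label{loss}
E_F(\omega)\geq\Delta(X)+E_F(\omega_{A'B'}).
\end{equation}

Let $X'$ consist of the blocks with $i,j\leq n'$, where $n'=\min\{n,d\}$, and let $T=\sum_{i\leq n'}u_i\|X_{ii}\|_2$. Then
\begin{equation}\label{corner}
\Delta(X)\geq\Delta(X'),\qquad\|X'\|_2^2=\Tr P\omega_{AB},\qquad
\langle u|\omega_{AB}|u\rangle=\Bigl\|\sum_{i\leq n'}u_iX_{ii}\Bigr\|_2^2\leq T^2.
\end{equation}
For the first relation, apply (\ref{blocks}) to the $2\times2$ partition of $X$ with the corner $X'$, and then to each of the other three parts.

We claim that
\begin{equation}\label{claim}
\Delta(X')\geq T^2-t\|X'\|_2^2.
\end{equation}
For $T=0$ this follows from (\ref{blocks}). Otherwise we may assume by homogeneity that $\|X'\|_2=1$. Let $x$ be the unit vector given by Lemma \ref{block} below for $X'$ and $w_i=Tu_i$, and let $T'=\sum_iu_ix_i$. The assumption on $u$, applied to the vector $\sum_ix_i|ii\rangle$, gives $\sum_i\eta(x_i^2)\geq T'^2-t$. Therefore
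\[
\Delta(X')\geq T'^2-t+2T(T-T')=T^2-t+(T-T')^2,
\]
which proves (\ref{claim}). Relations (\ref{loss})--(\ref{claim}) give (\ref{strong+}) for $E_F$ and this $\omega$.

For an arbitrary unit vector $\phi$, let $\phi^N$ be its projection onto the span of the first $N$ basis vectors in each of the four systems. By (\ref{blocks}), $S(\phi^N_{AA'})\leq S(\phi_{AA'})$. Apply the previous case to $\phi^N/\|\phi^N\|$ and let $N\to\infty$, using the lower semicontinuity of the EoF on $A'B'$. This proves (\ref{strong+}) for $E_F$ and all pure states. For a mixed state $\omega$, integrate over a measure in (\ref{EF}) and apply Jensen's inequality to the last term.

To pass to $E_C$, apply the inequality for $E_F$ to $\omega^{\otimes N}$ $N$ times, each time removing one copy of $AB$. We get
\[
E_F(\omega^{\otimes N})\geq N\bigl[\langle u|\omega_{AB}|u\rangle-t\Tr P\omega_{AB}\bigr]+E_F(\omega_{A'B'}^{\otimes N}).
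\]
Dividing by $N$ and letting $N\to\infty$ gives (\ref{strong+}) for $E_C$.\smallskip

B) Apply part A to $u_\rho$ and $t_\rho$, for which $P=I-P_\rho^\bot$. By (\ref{u}),
\[
\langle u_\rho|\omega_{AB}|u_\rho\rangle-t_\rho\geq E(\rho)-C_\rho\,\frac{\|\rho-\omega_{AB}\|_1}2.
\]
This gives (\ref{strong++}). The remaining claims follow from Proposition \ref{main}, since $E_C\leq E_F$ and $E_C(\rho)=E_F(\rho)$. $\Box$\medskip

\emph{Proof of Corollary \ref{balls}.} The case $\varepsilon=0$ is trivial. Let $e(\varepsilon)$ be the infimum on the right side. The function $e$ is nonincreasing, and it is convex because $E_F$ and $\delta$ are convex. It is finite for $\varepsilon>0$, since $\rho$ is a limit of pure states of finite Schmidt rank.

Fix $\varepsilon>0$, let $-C\leq0$ be a subgradient of $e$ at $\varepsilon$, and put $s=e(\varepsilon)+C\varepsilon$. Then $E_F(\sigma)\geq s-C\delta(\sigma)$ for all $\sigma$. There exist $u$ and $t\geq0$ such that
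\[
s-C\delta(\sigma)\leq\langle u|\sigma|u\rangle-t\leq E_F(\sigma)\qquad\forall\sigma.
\]
For the trace distance this follows from Lemma \ref{rank}. For the fidelity take $|u\rangle\langle u|=C\rho$ and $t=C-s$; a product state $\sigma$ shows that $t\geq0$.

By Proposition \ref{strong}A with trivial $A'$ and $B'$, the middle term does not exceed $E_C(\sigma)$. So $E_C(\sigma)\geq e(\varepsilon)$ whenever $\delta(\sigma)\leq\varepsilon$. The opposite inequality between the infima follows from $E_C\leq E_F$. $\Box$\medskip

The proof of Proposition \ref{strong} relies on the following lemma. It compares the entanglement lost in a local measurement with the Shannon entropy of a single distribution.

\begin{lemma}\label{block}
Let $X=(X_{ij})_{i,j=1}^n$ be a matrix with $m\times m$ blocks such that $\|X\|_2=1$. Let $y_i=\|X_{ii}\|_2$, and let $w_1,\dots,w_n>0$. Then there is a unit vector $x\in\mathbb R^n$ with nonnegative entries such that the quantity (\ref{Delta}) satisfies
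\[
\Delta(X)\geq\sum_i\eta(x_i^2)+2\langle w,y-x\rangle.
\]
\end{lemma}

We deduce it from a Taylor estimate for the function $g(s)=s^2\ln s^2$. The expansion about a block-diagonal matrix, the Hermitian dilation and the integral form of the remainder are taken from \cite[Section 3]{Fang}. There all the blocks of the reference matrix have the same norm, and the remainder is bounded by interpolation of Schatten norms. Here the reference blocks have different norms, which are chosen along a curve adapted to $w$, and the remainder is bounded directly by the operator concavity of the logarithm. Let $e_1=(1,0,\dots,0)$.

\begin{lemma}\label{taylor}
Let $X$ and $y$ be as in Lemma \ref{block}. Let $b\in\mathbb R^n$ satisfy $0<b_i\leq b_1$ for all $i$. Put
\[
r=\bigl(1-2\langle b,y\rangle+\|b\|^2\bigr)^{1/2},\qquad x=b+re_1.
\]
Then
\begin{equation}\label{taylor+}
-\Delta(X)\leq\sum_ig(x_i)+\sum_ig'(b_i)(y_i-x_i).
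\end{equation}
\end{lemma}

\emph{Proof of Lemma \ref{block}.} After relabeling we may assume that $w_1=\max_iw_i$. If $\langle w,y\rangle\leq w_1$, take $x=e_1$ and use (\ref{blocks}). So assume that $\langle w,y\rangle>w_1$.

For $\beta\in[0,1]$ we choose solutions $z_i=z_i(\beta)\in(0,1]$ of the equations
\begin{equation}\label{curve}
z_i\,(w_1-\beta\ln z_i^2)=w_i.
\end{equation}
If $w_i=w_1$, we take $z_i=1$. If $w_i<w_1$, the solution exists and is unique, because the left side is a continuous concave function on $[0,1]$ with the values $0$ and $w_1$ at the endpoints. By uniqueness and compactness, $z_i$ is continuous in $\beta$. Also, $z(0)=w/w_1$.

Put $b=\beta z$, and define $r$ and $x$ as in Lemma \ref{taylor}. Then
\[
\|x\|^2=\|b\|^2+2\beta r+r^2=1+2\beta\bigl[\beta\|z\|^2-\langle z,y\rangle+r\bigr].
\]
The expression in the square brackets is continuous in $\beta$. At $\beta=0$ it equals $1-\langle w,y\rangle/w_1<0$. At $\beta=1$ it is nonnegative, since $x_1\geq1$. So $\|x\|=1$ for some $\beta\in(0,1]$, and we fix this $\beta$.

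Comparing $r^2=\|x-b\|^2=1-2\langle b,x\rangle+\|b\|^2$ with the definition of $r$ gives $\langle z,y-x\rangle=0$. Since $g'(s)=2s(\ln s^2+1)$, equation (\ref{curve}) gives
\[
g'(b_i)=2(\beta\ln\beta^2+\beta+w_1)\,z_i-2w_i.
\]
Hence the last sum in (\ref{taylor+}) equals $-2\langle w,y-x\rangle$. As $g(x_i)=-\eta(x_i^2)$, the lemma follows. $\Box$\medskip

\emph{Proof of Lemma \ref{taylor}.} Write $X_{ii}=y_iY_i$ with $\|Y_i\|_2=1$, where $Y_i$ is chosen arbitrarily if $y_i=0$. Put
\[
D=\bigoplus_ib_iY_i,\qquad R=X-D,
\]
so that $\|R\|_2=r$. For $Z\in\{X,D,R\}$ let $\hat Z=\bigl(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\bigr)$, regarded as a $2n\times2n$ block matrix with $m\times m$ blocks. Its eigenvalues are the singular values of $Z$ taken with both signs.

Since $g'$ is odd, $g'(\hat D)$ is the dilation of the block-diagonal matrix obtained by applying $g'$ to the singular values of $D$. Using $R_{ii}=(y_i-b_i)Y_i$, we find
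\begin{align*}
\tfrac12\Tr g(\hat X)&=-\EE(X),\\
\tfrac12\Tr g(\hat D)&=\sum_i\bigl[g(b_i)-b_i^2\,\EE(Y_i)\bigr],\\
\tfrac12\Tr g'(\hat D)\hat R&=\sum_i(y_i-b_i)\bigl[g'(b_i)-2b_i\,\EE(Y_i)\bigr].
\end{align*}
Let $\Gamma=\Tr g(\hat X)-\Tr g(\hat D)-\Tr g'(\hat D)\hat R$. We will show that
\begin{equation}\label{rem}
\tfrac12\Gamma\leq g(b_1+r)-g(b_1)-g'(b_1)r-\sum_{i,j}\EE(R_{ij}).
\end{equation}
Together with the three identities above this gives (\ref{taylor+}), because $R_{ij}=X_{ij}$ for $i\neq j$ and
\[
\bigl[b_i^2+2b_i(y_i-b_i)\bigr]\EE(Y_i)+\EE(R_{ii})=y_i^2\,\EE(Y_i)=\EE(X_{ii}).
\]

For $r=0$ inequality (\ref{rem}) is trivial, so let $r>0$. For $s\in[0,1]$ consider the map
\[
\MM_s(W)=(1-s)\hat DW+sW\hat X,
\]
which is self-adjoint for the Hilbert--Schmidt inner product. Choose orthonormal eigenbases $\hat D\varphi_k=\alpha_k\varphi_k$ and $\hat X\varphi'_l=\alpha'_l\varphi'_l$. Then $|\varphi_k\rangle\langle\varphi'_l|$ is an eigenvector of $\MM_s$ with the eigenvalue $(1-s)\alpha_k+s\alpha'_l$. Moreover, $\langle\varphi_k|\hat R|\varphi'_l\rangle=(\alpha'_l-\alpha_k)\langle\varphi_k|\varphi'_l\rangle$ and
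\[
\Gamma=\sum_{k,l}|\langle\varphi_k|\varphi'_l\rangle|^2\bigl[g(\alpha'_l)-g(\alpha_k)-g'(\alpha_k)(\alpha'_l-\alpha_k)\bigr].
\]
The function $g'$ is locally absolutely continuous, and $g''(\alpha)=2\ln\alpha^2+6$ for $\alpha\neq0$. So Taylor's formula gives, for any $\varepsilon>0$,
\begin{equation}\label{int}
\tfrac12\Gamma\leq\int_0^1(1-s)\Bigl[\bigl\langle\hat R,\ln(\MM_s^2+\varepsilon)\hat R\bigr\rangle+6r^2\Bigr]ds,
\end{equation}
where we used that $\|\hat R\|_2^2=2r^2$.

We next show that
\begin{equation}\label{dom}
\hat D^2\leq b_1^2\,\Omega,\qquad\hat R^2\leq r^2\,\Omega',
\end{equation}
where $\Omega$ and $\Omega'$ are positive block-diagonal matrices, each of whose $2n$ blocks has trace at most one. For $\hat D^2=DD^*\oplus D^*D$ this follows from $b_i\leq b_1$. For a positive block matrix $N$ and a vector $\zeta=\bigoplus_j\zeta_j$, the triangle and Cauchy--Schwarz inequalities give
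\[
\langle\zeta|N|\zeta\rangle\leq\Bigl(\sum_j\langle\zeta_j|N_{jj}|\zeta_j\rangle^{1/2}\Bigr)^2
\leq(\Tr N)\sum_{j:\,N_{jj}\neq0}\frac{\langle\zeta_j|N_{jj}|\zeta_j\rangle}{\Tr N_{jj}}.
\]
Applying this separately to $RR^*$ and $R^*R$, both of trace $r^2$, proves the second relation in (\ref{dom}).

Fix $s$ and put $\lambda=b_1+sr$. We have $\MM_s(W)=(1-s)\hat DW+sW\hat D+sW\hat R$. The weights $(1-s)b_1$, $sb_1$ and $sr$ sum to $\lambda$. So the Cauchy--Schwarz inequality and (\ref{dom}) yield
\begin{equation}\label{cs}
\|\MM_s(W)\|_2^2\leq\lambda\bigl[(1-s)b_1\Tr W^*\Omega W+sb_1\Tr W\Omega W^*+sr\Tr W\Omega'W^*\bigr].
\end{equation}

Take a singular value decomposition of every block of $\hat R$:
\[
\hat R_{ij}=\sum_{k=1}^m\mu_{ijk}\,|\zeta_{ijk}\rangle\langle\zeta'_{ijk}|,\qquad1\leq i,j\leq2n.
\]
Let $W_{ijk}$ be the matrix with $|\zeta_{ijk}\rangle\langle\zeta'_{ijk}|$ in the block $(i,j)$ and zeros elsewhere. These matrices are orthonormal, and their span $\mathcal L$ contains $\hat R$. For $W=\sum c_{ijk}W_{ijk}$ we have
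\[
\Tr W^*\Omega W=\sum_{i,j,k}|c_{ijk}|^2\langle\zeta_{ijk}|\Omega_{ii}|\zeta_{ijk}\rangle,\qquad
\Tr W\Omega W^*=\sum_{i,j,k}|c_{ijk}|^2\langle\zeta'_{ijk}|\Omega_{jj}|\zeta'_{ijk}\rangle,
\]
and likewise for $\Omega'$. So on $\mathcal L$ inequality (\ref{cs}) takes the form
\[
\|\MM_s(W)\|_2^2\leq\lambda^2\sum_{i,j,k}\nu_{ijk}|c_{ijk}|^2,
\]
where the numbers $\nu_{ijk}\geq0$ do not depend on $W$ and $\sum_k\nu_{ijk}\leq1$ for all $i,j$.

Thus the compression of $\MM_s^2+\varepsilon$ to $\mathcal L$ is bounded above by the diagonal operator with the entries $\lambda^2\nu_{ijk}+\varepsilon$. The operator Jensen inequality and the operator monotonicity of the logarithm give
\[
\bigl\langle\hat R,\ln(\MM_s^2+\varepsilon)\hat R\bigr\rangle\leq\sum_{i,j,k}\mu_{ijk}^2\ln(\lambda^2\nu_{ijk}+\varepsilon).
\]
For fixed $i,j$, the nonnegativity of the classical relative entropy gives
\[
\sum_k\mu_{ijk}^2\ln(\lambda^2\nu_{ijk}+\varepsilon)\leq\|\hat R_{ij}\|_2^2\ln(\lambda^2+m\varepsilon)-\EE(\hat R_{ij}).
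\]
The nonzero blocks of $\hat R$ are those of $R$ and their adjoints. Hence
\[
\bigl\langle\hat R,\ln(\MM_s^2+\varepsilon)\hat R\bigr\rangle\leq2r^2\ln(\lambda^2+m\varepsilon)-2\sum_{i,j=1}^n\EE(R_{ij}).
\]
Substitute this into (\ref{int}) and let $\varepsilon\to0$, which is allowed since $\lambda\geq b_1>0$. We obtain
\[
\tfrac12\Gamma\leq r^2\int_0^1(1-s)\,g''(b_1+sr)\,ds-\sum_{i,j=1}^n\EE(R_{ij}).
\]
By Taylor's formula this is (\ref{rem}). $\Box$\bigskip

\textbf{Open question:} The reduction to rank one in Lemma \ref{rank} is specific to pure states. Suppose that $\rho$ is a mixed state with $E_C(\rho)=E_F(\rho)$ at which the EoF has a supporting functional. \emph{Must $E_C$ also have a supporting functional at $\rho$, and is the optimal constant in (\ref{one}) then the same for $E_F$ and $E_C$?}

\end{document}
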